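# MONOTONICITY OF THE BACKWARD ERROR IN THE ITERATIVE SOLUTION OF LINEAR LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an iterative method that has reached an acceptable least squares (LS) solution can lose it again by continuing. We consider overdetermined problems of full column rank, in exact arithmetic and with a zero starting vector, and measure perturbations in the Frobenius norm. Let $\rho_k=\|r_k\|/(\sigma_n\|x_k\|)$, where $x_k$ is an iterate, $r_k$ its residual, and $\sigma_n$ the smallest singular value of the matrix. We prove that the optimal backward error in LSQR is nonincreasing as soon as $\rho_k\le1$, for all tolerances on the matrix and the right-hand side. The threshold is exact: under any larger bound on $\rho_k$, acceptable and unacceptable iterates can follow any prescribed finite pattern. In general the backward error can subsequently grow by at most the factor $(1+\rho_k^2/4)^{1/2}$. If $\rho_k>1$ and the backward error of $x_k$ in the matrix alone is at most $\sigma_n/3$, the best possible factor is $(\rho_k+\rho_k^{-1})/2$. For LSMR we show that the optimal backward error can increase, but never by more than a factor $\sqrt2$, whatever the residual and the conditioning.

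**Key words.** Linear least squares, LSQR, LSMR, backward error, stopping criteria, monotonicity.

**AMS subject classifications.** 65F10, 65F20, 65F50, 65G50.

## 1. Introduction.

Let $A\in\mathbb R^{m\times n}$ have full column rank, with $m>n\ge2$, and let $b\in\mathbb R^m$ satisfy $A^Tb\ne0$. We consider the LS problem

$$\min_x\|b-Ax\|_2 \tag{1.1}$$

and its solution by LSQR [14] and LSMR [4], started from zero and run in exact arithmetic.

Chang, Paige and Titley-Peloquin [2] call an iterate *acceptable* if it exactly solves an LS problem whose data lie within given tolerances of $A$ and $b$. They show that the usual stopping criteria can let LSQR run well past its first acceptable iterate. This raises the question of whether the extra steps are merely wasted, or whether they can do harm. Must the iterates that follow an acceptable one also be acceptable? The answer matters whenever a run is ended by an iteration limit, or an expensive test is applied only occasionally.

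Monotonicity is known for certain upper bounds on the backward error (see Section 3). To our knowledge it has not been established for the optimal LS backward error, which is the quantity that decides acceptability.

In Section 2 we collect what we need about backward errors, and in Section 3 we describe the two algorithms. In Section 4 we prove that LSQR keeps acceptability in the Frobenius norm once $\|r_k\|\le\sigma_n\|x_k\|$, and we bound what can be lost otherwise. Section 5 shows that the threshold and the main growth bound are sharp. Section 6 treats LSMR. Two small examples appear in Section 7, and we conclude in Section 8.

### 1.1. Notation.

The vector 2-norm is $\|\cdot\|$, and $\|\cdot\|_{2,F}$ stands for either the matrix 2-norm or the Frobenius norm. The singular values of $A$ are $\sigma_1\ge\dots\ge\sigma_n>0$, the orthogonal projector onto its range is $P_A$, and $M\equiv A^TA$. For $x\ne0$ we write $x^\dagger=x^T/\|x\|^2$. The solution of (1.1) is $\hat x$, with residual $\hat r$. The LSQR iterates and residuals are $x_k,r_k$, and those of LSMR are $\tilde x_k,\tilde r_k$. The main quantities are listed below.

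| Quantity | Defined in | Meaning |
|---|---|---|
| $\xi_{2,F}(x,\alpha,\beta)$ | (2.1) | at most 1 exactly when $x$ is acceptable |
| $\mu(x,\theta)$ | (2.2) | minimal LS backward error with weight $\theta$ |
| $F(r,z)$ | (2.4) | a shifted version of $\Vert P_Ar\Vert^2$ |
| $p_k,\ q_k$ | (3.1) | $\Vert P_Ar_k\Vert^2$ and $\Vert A^Tr_k\Vert$ |
| $\rho_k,\ \gamma_k$ | (4.2), (4.3) | scaled residual and growth factor for LSQR |

## 2. Acceptable solutions and minimal backward errors.

Let $x\ne0$ and $r=b-Ax$. We call $(E,f)$ *feasible* for $x$ if $(A+E)^T[b+f-(A+E)x]=0$. For tolerances $\alpha,\beta>0$ put, as in [2],

$$\xi_{2,F}(x,\alpha,\beta)\equiv\min\{\xi:\ (E,f)\text{ feasible},\ \|E\|_{2,F}\le\xi\alpha\|A\|_{2,F},\ \|f\|\le\xi\beta\|b\|\}. \tag{2.1}$$

Unless we say otherwise, *acceptable* means $\xi_F(x,\alpha,\beta)\le1$. For $0<\theta\le\infty$ put

$$\mu(x,\theta)\equiv\min\{\|[E,\theta f]\|_F:\ (E,f)\text{ feasible}\}, \tag{2.2}$$

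where $\theta=\infty$ forces $f=0$.

Let $\nu\equiv\|x\|^2+\theta^{-2}$ and $\omega\equiv\|r\|/\sqrt\nu$. Waldén, Karlson and Sun [15] proved that $\mu=\min\{\omega,\sigma_{\min}([A,\omega(I-rr^\dagger)])\}$. Because $A^T$ has a nonzero null vector, this can be written as

$$\mu(x,\theta)^2=\phi(r,\nu)\equiv\min_{\|v\|=1}\Big\{\|A^Tv\|^2+\frac{\|r\|^2-(v^Tr)^2}{\nu}\Big\}\le\omega^2. \tag{2.3}$$

The function $\phi$ is nonincreasing in $\nu$, so $\mu(x,\theta)\le\mu(x,\infty)$. Replacing $(A,b,\theta)$ by $(cA,c'b,\theta c/c')$ with $c,c'>0$ multiplies the iterates and $\sqrt\nu$ by $c'/c$, and multiplies $\mu$, $\omega$ and $\sigma_n$ by $c$. We use this freedom to normalize.

For $z\ge0$ define the nonincreasing function

$$F(r,z)\equiv r^TA(M+zI)^{-1}A^Tr. \tag{2.4}$$

Then $F(r,0)=\|P_Ar\|^2$, and $F(r,z)=\|r\|^2-z\,r^T(AA^T+zI)^{-1}r$ for $z>0$. The equation in part (a) of the next lemma is known; see [7, (3.13)] and [8, Corollary 1].

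**Lemma 2.1.** *Let $\epsilon=\phi(r,\nu)$ and $z=\|r\|^2/\nu-\epsilon\ge0$.*

*(a) The matrix $AA^T+zI-rr^T/\nu$ is positive semidefinite and singular, and $F(r,z)=\epsilon\nu$.*

*(b) If $F(r,y)\le\epsilon'\nu$ for some $y$ with $0\le y\le\max\{0,\|r\|^2/\nu-\epsilon'\}$, then $\epsilon\le\epsilon'$.*

*Proof.* The first statement in (a) restates (2.3). If $z>0$, it gives $r^T(AA^T+zI)^{-1}r=\nu$, so $F(r,z)=\|r\|^2-z\nu=\epsilon\nu$. If $z=0$, it gives $r=P_Ar$, so $F(r,0)=\|r\|^2=\epsilon\nu$.

For (b), suppose $\epsilon>\epsilon'$ and put $y'=\|r\|^2/\nu-\epsilon'>z$. Then $AA^T+y'I-rr^T/\nu$ is positive definite, so $r^T(AA^T+y'I)^{-1}r<\nu$. Hence $F(r,y)\ge F(r,y')>\|r\|^2-y'\nu=\epsilon'\nu$, a contradiction. □

For a suitable $\theta$, a scaled $\mu$ determines $\xi_F$ to within a factor $\sqrt2$ [2, Theorem 6.3]. We cannot afford to lose such a factor, so we compare two vectors for all $\theta$ at once.

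First note that $(E,f)$ is feasible if and only if some unit vector $v$ satisfies

$$(A+E)^Tv=0,\qquad (I-vv^T)(r+f-Ex)=0. \tag{2.5}$$

Indeed, we may take $v$ along the perturbed residual, or any unit null vector of $(A+E)^T$ if that residual vanishes. When (2.5) holds, it also holds for the pair $(E-(I-vv^T)fx^\dagger,\,0)$. Therefore

$$\alpha\|A\|_F\,\xi_F(x,\alpha,\beta)\le\mu(x,\infty)\le\Big(\alpha\|A\|_F+\frac{\beta\|b\|}{\|x\|}\Big)\xi_F(x,\alpha,\beta). \tag{2.6}$$

**Lemma 2.2.** *Let $x,x'\ne0$, and suppose $\mu(x',\theta)\le\gamma\,\mu(x,\theta)$ for all $0<\theta<\infty$. Then for all $\alpha,\beta>0$,*

$$\xi_F(x',\alpha,\beta)\le\gamma\,\xi_F(x,\alpha,\beta),\qquad \xi_2(x',\alpha,\beta)\le\sqrt2\,\gamma\,\xi_2(x,\alpha,\beta).$$

*Proof.* Let $\mathcal C(x)$ be the set of $(s,t)$ for which some feasible pair has $\|E\|_F^2\le s$ and $\|f\|^2\le t$. Let

$$\mathcal W=\{(\|A^Tv\|^2,\ \|r\|^2-(v^Tr)^2):\ \|v\|=1\}.$$

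The first equation in (2.5) says that $E=-vv^TA+E_1$ with $v^TE_1=0$. The second then says that $(I-vv^T)r=E_1x-(I-vv^T)f$. Hence $(s,t)\in\mathcal C(x)$ if and only if $t\ge0$ and some $(a,c)\in\mathcal W$ satisfies

$$a\le s,\qquad c\le\big(\|x\|\sqrt{s-a}+\sqrt t\,\big)^2 .$$

The last right-hand side is concave in $(s,a,t)$. By Brickman's theorem [1], the image of the unit sphere of $\mathbb R^m$, $m\ge3$, under two real quadratic forms is convex. Thus $\mathcal W$ is convex and compact, and $\mathcal C(x)$ is convex and closed.

The set $\mathcal C(x)$ lies in the nonnegative quadrant and is closed under increasing either coordinate. Any point outside it can therefore be strictly separated from it by a functional $s+\theta^2t$ with $0<\theta<\infty$. The minimum of this functional on $\mathcal C(x)$ is $\mu(x,\theta)^2$. So the hypothesis gives $\gamma^2\mathcal C(x)\subseteq\mathcal C(x')$, which proves the first inequality.

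For the second, we may replace $E$ in (2.5) by $vv^TE+(I-vv^T)Exx^\dagger$, whose Frobenius norm is at most $\sqrt2\|E\|_2$. Now apply the same inclusion and use $\|\cdot\|_2\le\|\cdot\|_F$. □

## 3. Algorithms LSQR and LSMR.

Over the Krylov subspace $\mathcal K_k(M,A^Tb)$, LSQR minimizes $\|b-Ax\|$ and LSMR minimizes $\|A^T(b-Ax)\|$. Both first reach $\hat x$ at the same step $\ell\le n$.

In both methods the residual norms decrease and the iterate norms increase; see [10] and Fong and Saunders [5]. Hence the backward error for compatible systems is monotone, and so is the bound $\|P_Ar_k\|/(\alpha\|A\|_{2,F}\|x_k\|+\beta\|b\|)$ of [2, Theorem 5.1]. Both are only upper bounds on the LS backward error.

Stewart's bound $\|A^Tr\|/\|r\|$ oscillates in LSQR [2, §4]. In the experiments of [4, §7.1] it almost always decreases in LSMR, but there is an exception. Estimates of $\mu$ during the iteration are developed in [12], and a method aimed at minimizing such an estimate is given in [9]. Condition-free convergence rates for the compatible-system backward error are studied in [3].

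We now express everything in terms of the two sequences

$$p_k\equiv\|P_Ar_k\|^2,\qquad q_k\equiv\|A^Tr_k\|, \tag{3.1}$$

where $p_0>\dots>p_\ell=0$. The formulas are classical consequences of the conjugate gradient relations [10]; see also Meurant [13].

The vectors $s_k=A^Tr_k$, $0\le k<\ell$, form an orthogonal basis of an invariant subspace of $M$, and $s_k\perp\mathcal K_k$. Since $M^{-1}s_k=\hat x-x_k$, it follows that

$$s_i^TM^{-1}s_k=p_{\max(i,k)},\qquad s_i^Tx_k=p_i-p_{\max(i,k)}. \tag{3.2}$$

Index rows and columns by $0,\dots,\ell-1$, and put

$$S=[s_0,\dots,s_{\ell-1}],\qquad C=[p_{\max(i,k)}],\qquad L=C^{-1},\qquad D=\operatorname{diag}(d_i),\quad d_i=q_i^{-2}.$$

We have $C=U\operatorname{diag}(p_i-p_{i+1})U^T$, where $U$ is the upper triangular matrix of ones. Thus

$$u^TLu=\sum_{i=0}^{\ell-1}\frac{(u_i-u_{i+1})^2}{p_i-p_{i+1}},\qquad u_\ell\equiv0. \tag{3.3}$$

So $L$ is tridiagonal, with off-diagonal entries $-1/(p_i-p_{i+1})$ and row sums $0,\dots,0,1/p_{\ell-1}$.

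In the orthonormal basis $SD^{1/2}$ the restriction of $M$ is $T\equiv D^{-1/2}LD^{-1/2}$. Hence $L+zD$ is positive definite for $z>-\sigma_n^2$, and

$$S^T(M+zI)^{-1}S=(L+zD)^{-1},\qquad F_k(z)\equiv F(r_k,z)=[(L+zD)^{-1}]_{kk}. \tag{3.4}$$

In mechanical terms, $L$ and $D$ are the stiffness and mass matrices of a string carrying beads of mass $d_i$ at distances $p_i$ from its fixed end; see [6].

All such data occur. Given $p_0>\dots>p_n=0$ and $q_0,\dots,q_{n-1}>0$, let $A$ be $(n+1)\times n$ and upper bidiagonal, with zero last row, and set

$$A_{ii}=\frac{q_i}{b_i},\qquad A_{i,i+1}=-\frac{q_{i+1}}{b_i},\qquad b_i=\sqrt{p_i-p_{i+1}}\quad(i<n). \tag{3.5}$$

The last entry $b_n=\|\hat r\|$ is arbitrary. Then $\mathcal K_k$ is spanned by the first $k$ coordinate vectors, and $r_k$ is $b$ with its first $k$ entries replaced by zero. One checks at once that (3.1) holds and that $M=T$.

Finally, the orthogonality of the $s_i$ gives the well-known formula

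$$\tilde x_k=\sum_{i\le k}\pi^{(k)}_ix_i,\qquad \pi_i^{(k)}=\frac{d_i}{W_k},\qquad W_k=\sum_{i\le k}d_i\qquad(k<\ell). \tag{3.6}$$

We set $\pi_i^{(k)}=0$ for $i>k$. By (3.2), the coordinates of $x_k$ in the orthogonal basis $S$ are nonnegative and nondecreasing in $k$. By (3.6) the same is true of $\tilde x_k$. Consequently, for $k<j\le\ell$,

$$\|x_j\|\ge\|x_k\|,\qquad \|\tilde x_j\|^2\ge\|\tilde x_k\|^2+\|\tilde x_j-\tilde x_k\|^2. \tag{3.7}$$

## 4. A condition for monotonicity in LSQR.

### 4.1. The effect of a shift.

LSQR decreases $F_k(0)$. By Lemma 2.1, however, the backward error depends on $F_k$ at a shift that is in general positive. The next lemma controls all such shifts, over any number of steps.

**Lemma 4.1.** *Let $0\le k<j<\ell$ and $h=p_j/p_k$. Then for all $z\ge0$,*

$$F_j(z)\le h\Big(1+(1-h)\frac z{\sigma_n^2}\Big)F_k(z). \tag{4.1}$$

*Proof.* For $z>-\sigma_n^2$, eliminate all indices other than $k$ and $j$ from $Z=L+zD$. Write the resulting positive definite Schur complement as

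$$\begin{bmatrix}a(z)&-\eta(z)\\-\eta(z)&c(z)\end{bmatrix}.$$

Its inverse is the corresponding principal submatrix of $Z^{-1}$, so $F_j(z)/F_k(z)=a(z)/c(z)$. We use three properties.

1. The function $a(z)=\min\{u^TZu:\ u_k=1,\ u_j=0\}$ is concave, being a minimum of affine functions.
2. The function $c(z)=\min\{u^TZu:\ u_k=0,\ u_j=1\}$ is nondecreasing.
3. Since $Z$ is tridiagonal, $\eta(z)=\prod_{i=k}^{j-1}(p_i-p_{i+1})^{-1}/\det Z_0$. Here $Z_0$ is the principal submatrix on $k+1,\dots,j-1$, and an empty determinant equals 1. Thus $\eta$ is positive and nonincreasing.

At $z=0$ the Schur complement is the inverse of $\left[\begin{smallmatrix}p_k&p_j\\p_j&p_j\end{smallmatrix}\right]$, so $a(0)=\eta(0)=hc(0)$. For $0<\lambda<\sigma_n^2$, positive definiteness and properties 2 and 3 give

$$a(-\lambda)>\frac{\eta(-\lambda)^2}{c(-\lambda)}\ge\frac{\eta(0)^2}{c(0)}=h\,a(0).$$

By concavity, for $z\ge0$,

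$$a(z)\le a(0)+\frac z\lambda\big(a(0)-a(-\lambda)\big)\le a(0)\Big(1+(1-h)\frac z\lambda\Big).$$

Divide by $c(z)\ge c(0)=a(0)/h$ and let $\lambda\to\sigma_n^2$. □

The factor in (4.1) is at most 1 for every $h$ exactly when $z\le\sigma_n^2$. This does not yet settle our question, because the shift in Lemma 2.1 changes with the iterate and itself depends on the backward error.

### 4.2. The main result.

For $k\ge1$ define the nonincreasing sequence

$$\rho_k\equiv\frac{\|r_k\|}{\sigma_n\|x_k\|}, \tag{4.2}$$

and put

$$\gamma_k\equiv\begin{cases}1,&\rho_k\le1,\\[2pt] \tfrac12(\rho_k+\rho_k^{-1}),&\rho_k>1\ \text{ and }\ \mu(x_k,\infty)\le\sigma_n/3,\\[2pt] (1+\rho_k^2/4)^{1/2},&\text{otherwise.}\end{cases} \tag{4.3}$$

By (2.6), every acceptable $x_k$ satisfies $\mu(x_k,\infty)\le\sigma_n/3$ if $\alpha\|A\|_F+\beta\|b\|/\|x_k\|\le\sigma_n/3$.

**Theorem 4.2.** *For $1\le k<j\le\ell$ and all $0<\theta\le\infty$, the LSQR iterates satisfy*

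$$\mu(x_j,\theta)\le\gamma_k\,\mu(x_k,\theta).$$

*For all $\alpha,\beta>0$ they also satisfy*

$$\xi_F(x_j,\alpha,\beta)\le\gamma_k\,\xi_F(x_k,\alpha,\beta),\qquad \xi_2(x_j,\alpha,\beta)\le\sqrt2\,\gamma_k\,\xi_2(x_k,\alpha,\beta).$$

*In particular, once $\|r_k\|\le\sigma_n\|x_k\|$, both $\mu$ and $\xi_F$ are nonincreasing, and an acceptable iterate is followed only by acceptable iterates.*

*Proof.* By Lemma 2.2 it suffices to treat $\mu$, and we may assume $j<\ell$. Fix $\theta$, and scale so that $\sigma_n=1$ and $\|x_k\|^2+\theta^{-2}=1$. Put

$$w=\|r_k\|^2,\qquad \epsilon=\mu(x_k,\theta)^2,\qquad z=w-\epsilon,\qquad h=p_j/p_k,\qquad t=1-h.$$

Then $0<\epsilon\le w\le\rho_k^2$, $\ F_k(z)=\epsilon$, and $\|r_j\|^2=w-tp_k$. By (3.7), $\mu(x_j,\theta)^2\le\phi(r_j,1)$. We will show that $\phi(r_j,1)\le g\epsilon$ in each of the cases

- (A) $w\le1$ and $g=1$;
- (B) $w>1$, $\epsilon\le1/9$ and $g=(1+w)^2/(4w)$;
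- (C) $w$ arbitrary and $g=1+w/4$.

These values of $g$ are at least 1 and nondecreasing in $w$, and $\epsilon\le\mu(x_k,\infty)^2$. So this proves the theorem.

*Reduction when $\epsilon\le1$.* Put $c=1+z$. The eigenvalues of $M$ are at least 1, so $(1+y)F_k(y)$ is nondecreasing in $y$. Therefore

$$F_k(y)\le\frac{\epsilon c}{1+y}\quad(0\le y\le z),\qquad p_k\le\epsilon c\le w. \tag{4.4}$$

Choose $y=w-\epsilon(g+tc)$. Then $y\le z$ and $y\le\|r_j\|^2-g\epsilon$.

If $y\le0$, then $F_j(0)=hp_k\le\epsilon c-t\epsilon c\le w-t\epsilon c\le g\epsilon$, and Lemma 2.1(b) applies at the shift 0.

If $y>0$, then (4.1) and (4.4) give $F_j(y)\le h(1+ty)\epsilon c/(1+y)$. By Lemma 2.1(b) it is then enough to prove that

$$\Psi\equiv g(1+y)-hc(1+ty)\ge0.$$

Substituting for $y$ and using $c=1+w-\epsilon$, we obtain

$$\Psi=c\,[g-h(1+tw)]-\epsilon g(g-1)+\epsilon t^2c\,(hc-g). \tag{4.5}$$

*Case* (A). Here $\epsilon\le w\le1$ and $1-h(1+tw)\ge t^2$. So (4.5) gives $\Psi\ge ct^2(1-\epsilon)\ge0$.

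*Case* (B). Put $t_*=(w-1)/(2w)$, $\ h_*=1-t_*\in(\tfrac12,1)$ and $\tau=t-t_*$. Then

$$g=wh_*^2,\qquad g-1=wt_*^2,\qquad g-h(1+tw)=w\tau^2.$$

Expanding a cubic about $t_*$ gives

$$t^2\big(h(1+w)-g\big)=gt_*^2+2t_*h_*\tau+\big[(1+w)(w^{-1}-t)-g\big]\tau^2 .$$

The bracket is at least $-2w$, because $t\le1$ and $g\le w$. Inserting these relations in (4.5), we find

$$\frac\Psi{\epsilon c}\ge\Big(\frac1\epsilon-2\Big)w\tau^2+\frac{g(1-\epsilon)}c\,t_*^2+2t_*h_*\tau-\epsilon t^2h .$$

Now use $\epsilon\le1/9$, $\ w\ge h_*$, $\ g/c\ge g/(1+w)=h_*/2$ and $h\le2h_*$. This gives

$$\frac\Psi{\epsilon ch_*}\ge7\tau^2+\frac49t_*^2+2t_*\tau-\frac29(t_*+\tau)^2=\frac{61\tau^2+14t_*\tau+2t_*^2}{9}\ge0 .$$

*Case* (C) *with $\epsilon\le1$.* The definition of $\Psi$ can also be rearranged as

$$\Psi=(1-\epsilon)(g-1+tc)-y\,(1+thc-g).$$

Since $thw\le w/4=g-1$, we have $1+thc-g\le t(1-\epsilon)$. Together with $0<y\le c$, this gives $\Psi\ge0$.

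*Case* (C) *with $\epsilon>1$.* In place of (4.4) we use

$$F_k(y)\le\frac{w\epsilon}{\epsilon+y}\qquad(0\le y\le z). \tag{4.6}$$

This is clear for $y=0$. For $0<y\le z$, expand $r_k$ in eigenvectors of $AA^T$. Then $F_k(y)/w$ is a weighted mean of $\lambda/(\lambda+y)$ over the eigenvalues $\lambda\ge0$, with weights independent of $y$. Now $\lambda/(\lambda+y)$ is a concave function of $\lambda/(\lambda+z)$, and the mean of the latter is $\epsilon/w=\epsilon/(\epsilon+z)$. Jensen's inequality gives (4.6).

This time choose $y=hw-g\epsilon$. Again $y\le z$ and $y\le\|r_j\|^2-g\epsilon$. If $y\le0$, then $F_j(0)\le hw\le g\epsilon$. If $y>0$, then

$$hw(1+ty)\le(g\epsilon+y)+(g-1)y=g(\epsilon+y),$$

so (4.1) and (4.6) give $F_j(y)\le g\epsilon$. In both cases Lemma 2.1(b) completes the proof. □

**Remark 4.1.** Lemma 2.1 gives $p_k/(1+\rho_k^2)\le\|x_k\|^2\mu(x_k,\infty)^2\le p_k$; compare [7, 12]. The decrease of $p_k$ therefore yields the growth factor $(1+\rho_k^2)^{1/2}$ for $\mu(\cdot,\infty)$. This never implies monotonicity, and for large $\rho_k$ it is twice too large.

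Nor does monotonicity near $\hat x$ follow from the asymptotic tightness of the projection bound stated in [2, Theorem 5.2]. As $x\to\hat x$, the shift in Lemma 2.1 for $\theta=\infty$ tends to $\|\hat r\|^2/\|\hat x\|^2$. By (2.6), that bound is thus not asymptotically tight when $\hat r\ne0$ and $\beta/\alpha$ is sufficiently small.

## 5. Sharpness of the threshold and of the growth factor.

We first show that the diagonal of any matrix of the form (3.4) is a limit of scaled squared backward errors. Take $p_1>\dots>p_N>0$ and $d_1,\dots,d_N>0$. Let $C',L',D',T'$ be the matrices formed from these data as in Section 3, and let $\lambda'$ be the smallest eigenvalue of $T'$.

**Lemma 5.1.** *Add $p_0=X>p_1$ and $d_0=X^{-3/2}$ to these data, and form the problem (3.5) with $n=N+1$. Let $X\to\infty$, choosing $\|\hat r\|$ so that $\|\hat r\|^2/X^{1/2}\to z>0$. Then for $1\le k\le N$,*

$$\sigma_n^2\to\lambda',\qquad \frac{\|x_k\|^2}{X^{1/2}}\to1,\qquad \rho_k^2\to\frac z{\lambda'},\qquad X^{1/2}\mu(x_k,\infty)^2\to[(L'+zD')^{-1}]_{kk}.$$

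*Proof.* The matrix $T^{-1}=D^{1/2}CD^{1/2}$ tends to $\operatorname{diag}(0,T'^{-1})$. Hence $\sigma_n^2\to\lambda'$. Also, if $y\to z$, then

$$(T+yI)^{-1}=T^{-1}(I+yT^{-1})^{-1}\to\operatorname{diag}\big(0,(T'+zI)^{-1}\big),$$

so $F_k(y)\to[(L'+zD')^{-1}]_{kk}$.

By (3.2), $\|x_k\|^2=\sum_{i<k}d_i(p_i-p_k)^2=X^{1/2}+O(1)$. Thus $\|r_k\|^2/\|x_k\|^2\to z$, while $\mu(x_k,\infty)^2\le p_k/\|x_k\|^2\to0$. The shift in Lemma 2.1(a) therefore tends to $z$, and the result follows. □

The next theorem shows that the constant 1 in the condition $\rho_k\le1$ cannot be increased. Above it, no restriction on the order of the backward errors remains.

**Theorem 5.2.** *Let $\rho>1$ and $N\ge2$, and let $c_1,\dots,c_N$ be distinct real numbers. There is a problem with $A\in\mathbb R^{(N+2)\times(N+1)}$ for which $\rho_k<\rho$ for all $k\ge1$, and*

$$\mu(x_i,\infty)<\mu(x_k,\infty)\iff c_i<c_k\qquad(1\le i,k\le N).$$

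*Consequently, for any $\mathcal I\subseteq\{1,\dots,N\}$ there are a problem with all $\rho_k<\rho$ and tolerances $\alpha,\beta>0$ such that, among $x_1,\dots,x_N$, the acceptable iterates are exactly those with index in $\mathcal I$.*

*Proof.* For $0<\chi<1$ and small $\delta\ge0$ consider the $N\times N$ matrix

$$H=\big[(1+\delta c_i)(1+\delta c_k)\chi^{|i-k|}\big].$$

When $\delta=0$, the inverse of $H$ is tridiagonal with off-diagonal entries $-\chi/(1-\chi^2)$. Its first and last row sums are $1/(1+\chi)$, and the others are $(1-\chi)/(1+\chi)$. For small $\delta$ the inverse is still tridiagonal, with negative off-diagonal entries and positive row sums $\zeta_1,\dots,\zeta_N$.

Fix $0<\eta<1$ with $(1+\eta)/(1-\eta)<\rho^2$, and define

$$p_k-p_{k+1}=-\frac1{(H^{-1})_{k,k+1}},\quad d_k=\zeta_k\quad(k<N),\qquad p_N=\frac1{(1-\eta)\zeta_N},\quad d_N=\eta\zeta_N .$$

By (3.3), $L'+D'=H^{-1}$. Moreover,

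$$1/\lambda'\le\operatorname{trace}(T'^{-1})=\sum_kd_kp_k .$$

For $\delta=0$ and $\chi\to1$, every $p_k$ tends to $2/(1-\eta)$ and $\sum_kd_k$ tends to $(1+\eta)/2$. So we can choose first $\chi$, and then $\delta>0$, to make $1/\lambda'<\rho^2$.

Apply Lemma 5.1 with $z=1$. For large $X$ we have $\rho_k\le\rho_1<\rho$, and $X^{1/2}\mu(x_k,\infty)^2\to(1+\delta c_k)^2$. This proves the first statement.

For the second, give the smallest values $c_k$ to the indices in $\mathcal I$. Choose $\alpha\|A\|_F$ to separate the two groups of backward errors strictly, take $\beta$ small, and use (2.6). □

**Theorem 5.3.** *Let $\rho>1$. Over all problems with $A\in\mathbb R^{4\times3}$, $\ell=3$, $\rho_1=\rho$ and $\mu(x_1,\infty)\le\sigma_n/3$,*

$$\sup\frac{\mu(x_2,\infty)}{\mu(x_1,\infty)}=\frac12\Big(\rho+\frac1\rho\Big).$$

*Proof.* Theorem 4.2 gives the upper bound. For the lower bound take $N=2$ and

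$$p_1=d_1=1,\qquad p_2=h=\frac{1+\rho^2}{2\rho^2},\qquad d_2=\delta.$$

In Lemma 5.1 choose $\|\hat r\|^2=\rho^2\sigma_n^2\|x_1\|^2-1$, which is positive for large $X$. Then $\rho_1=\rho$ and $z=\rho^2\lambda'$, and $\mu(x_1,\infty)/\sigma_n\to0$ as $X\to\infty$.

Now let $\delta\to0$. Then $\lambda'\to1$, and by the Sherman–Morrison formula the diagonal entries of $(L'+zD')^{-1}$ tend to

$$\frac1{1+\rho^2}\qquad\text{and}\qquad h-\frac{\rho^2h^2}{1+\rho^2}.$$

The second divided by the first is $h(1+(1-h)\rho^2)=(1+\rho^2)^2/(4\rho^2)$. □

By (2.6), the factor is also sharp for $\xi_F$ as $\beta/\alpha\to0$. The square of the unconditional factor in (4.3) exceeds the square of this sharp factor by less than $1/2$.

## 6. A universal bound for LSMR.

By Theorem 5.3, the growth in LSQR is unbounded over all problems. We now show that in LSMR it is bounded by an absolute constant. We use the following sign property.

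**Lemma 6.1.** *For $k<j<\ell$ and $z\ge0$,*

$$F(\tilde r_j,z)\le\tilde r_k^TA(M+zI)^{-1}A^T\tilde r_j,\qquad F(\tilde r_j,z)\le F(\tilde r_k,z).$$

*Proof.* Put $u=(L+zD)^{-1}\pi^{(j)}$. By (3.4) and (3.6), the first inequality says that $(\pi^{(k)}-\pi^{(j)})^Tu\ge0$.

The matrix $L+zD$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. If $\mathbf 1$ is the vector of ones, then $(L+zD)\mathbf 1\ge zW_j\pi^{(j)}$, and hence $zW_ju\le\mathbf 1$. Therefore

$$(Lu)_i=d_i(W_j^{-1}-zu_i)\ge0\qquad(i\le j).$$

By (3.3), the sum of entries $0,\dots,i$ of $Lu$ is $(u_i-u_{i+1})/(p_i-p_{i+1})$. Thus $u_0\ge\dots\ge u_j$.

Now $\pi^{(j)}$ is a convex combination of $\pi^{(k)}$ and a probability vector supported on $k+1,\dots,j$. This proves the first inequality. The second follows from it by the Cauchy–Schwarz inequality. □

**Theorem 6.2.** *For $1\le k<j\le\ell$ and all $0<\theta\le\infty$, the LSMR iterates satisfy*

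$$\mu(\tilde x_j,\theta)\le\tilde\gamma_k\,\mu(\tilde x_k,\theta),\qquad \tilde\gamma_k\equiv\Big(\max\Big\{\frac12,\ 1-\frac{\mu(\tilde x_k,\infty)^2}{\sigma_n^2}\Big\}\Big)^{-1/2}\le\sqrt2 .$$

*For all $\alpha,\beta>0$, the same bound holds for $\xi_F$, and it holds for $\xi_2$ with $\tilde\gamma_k$ replaced by $\sqrt2\,\tilde\gamma_k$.*

*Proof.* Again it suffices to treat $\mu$, with $j<\ell$. Write $r=\tilde r_k$ and $r'=\tilde r_j$. Let $\nu,\nu'$ be the corresponding values of $\|x\|^2+\theta^{-2}$, and put $\epsilon=\phi(r,\nu)$ and $\epsilon'=\phi(r',\nu')$.

*Step 1: $\epsilon'\le2\epsilon$.* Scale so that $\nu'=1$, and put $d=\tilde x_j-\tilde x_k$. Then $\nu+\|d\|^2\le1$ by (3.7). Let

$$z=\|r'\|^2-\epsilon',\qquad u=(M+zI)^{-1}A^Tr',\qquad \eta=\|Au\|.$$

Lemma 2.1(a) gives

$$\epsilon'=r'^TAu=\eta^2+z\|u\|^2. \tag{6.1}$$

We claim that

$$\epsilon'\|u\|^2\le\eta^2. \tag{6.2}$$

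If $z>0$, the Cauchy–Schwarz inequality gives $\epsilon'^2\le(\epsilon'+z)\eta^2$, and so $z\|u\|^2=\epsilon'-\eta^2\le z\eta^2/\epsilon'$. If $z=0$, then $AA^T-r'r'^T$ is positive semidefinite. Hence $\|u\|=\|A^\dagger r'\|\le1$, while $\eta^2=\epsilon'$. This proves (6.2).

Let $v$ attain the minimum $\phi(r,\nu)$, and put $a=\|A^Tv\|$. Then $\|(I-vv^T)r\|^2=\nu(\epsilon-a^2)$ and $a^2\le\epsilon$. We may assume that $\delta\equiv1-a^2/\epsilon'>0$, since otherwise $\epsilon'\le\epsilon$.

Using the same $v$ as a trial vector in $\phi(r',1)$ gives $(v^Tr')^2\le z+a^2$. Since $r=r'+Ad$,

$$|v^Tr|\le\sqrt{z+a^2}+a\|d\|.$$

By Lemma 6.1, $\epsilon'\le r^TAu$. Splitting $r$ into its components along and orthogonal to $v$, we obtain

$$\epsilon'\le a\|u\|\sqrt{z+a^2}+a^2\|u\|\|d\|+\eta\sqrt{\nu(\epsilon-a^2)}. \tag{6.3}$$

By (6.1) and (6.2), $(z+a^2)\|u\|^2\le\epsilon'-\delta\eta^2$. By (6.2) and $\nu+\|d\|^2\le1$, the last two terms of (6.3) add up to at most

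$$\eta\sqrt{a^4/\epsilon'+\epsilon-a^2}=\eta\sqrt{\epsilon-\delta a^2}.$$

One more application of the Cauchy–Schwarz inequality gives

$$\epsilon'\le a\sqrt{\epsilon'-\delta\eta^2}+\sqrt{\epsilon/\delta-a^2}\,\sqrt{\delta\eta^2}\le\sqrt{\epsilon\epsilon'/\delta}.$$

Thus $\delta\epsilon'\le\epsilon$, that is, $\epsilon'\le\epsilon+a^2\le2\epsilon$.

*Step 2: $\epsilon'\le\epsilon/c$ whenever $c\equiv1-\epsilon/\sigma_n^2>0$.* This time scale so that $\nu=1$, and put $z=\|r\|^2-\epsilon$. Since $F(r,0)\le(1+z/\sigma_n^2)F(r,z)=(1+z/\sigma_n^2)\epsilon$,

$$\|\hat r\|^2=\|r\|^2-F(r,0)\ge cz.$$

Let $\epsilon''=\phi(r',1)\ge\epsilon'$ and $z''=\|r'\|^2-\epsilon''$. By Lemma 2.1(a),

$$z''=\|r'\|^2-F(r',z'')\ge\|r'\|^2-F(r',0)=\|\hat r\|^2\ge cz.$$

Lemma 6.1 now gives

$$\epsilon''=F(r',z'')\le F(r,cz)\le F(r,z)/c=\epsilon/c.$$

The theorem follows from the two steps and $\epsilon\le\mu(\tilde x_k,\infty)^2$. □

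The factor $\tilde\gamma_k$ cannot be replaced by 1, as the second example below shows.

## 7. Illustrations.

Both examples have the form (3.5) and can be checked by hand. Displayed values are rounded.

(i) *LSQR passes an acceptable iterate and then loses acceptability.* Let

$$A=\begin{bmatrix}10&-0.01&0\\0&1&-10\\0&0&10\\0&0&0\end{bmatrix},\qquad b=\begin{bmatrix}100\\1\\1\\20\end{bmatrix}.$$

Here $\sigma_3\approx0.706$ and $\sigma_1/\sigma_3\approx20$. The first iterates are $x_1=(10,0,0)^T$ and $x_2=(10.001,1,0)^T$, and $\rho_1\approx2.84$. Solving the scalar equation in Lemma 2.1(a) gives

$$\mu(x_1,\infty)\approx0.0470,\qquad \mu(x_2,\infty)\approx0.0734.$$

The growth factor is $1.56$, against the bound $\gamma_1\approx1.60$.

Take $\alpha=2.8\times10^{-3}$ and $\beta=10^{-3}$. Then $\alpha\|A\|_F\approx0.0486$ and $\beta\|b\|/\|x_2\|\approx0.0101$. By (2.6), $x_1$ is acceptable and $x_2$ is not. LSQR's two backward error tests [14] are

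$$\|r_k\|\le\alpha\|A\|_F\|x_k\|+\beta\|b\|\qquad\text{and}\qquad\|A^Tr_k\|\le\alpha\|A\|_F\|r_k\|.$$

Neither holds at $k=1$, where $\|r_1\|\approx20.05$ and $\|A^Tr_1\|/\|r_1\|\approx0.0499$.

(ii) *The backward error in LSMR can increase.* Let

$$A=\begin{bmatrix}100&-2&0\\0&1&-3\\0&0&6\\0&0&0\end{bmatrix},\qquad b=\begin{bmatrix}1\\2\\1\\0\end{bmatrix}.$$

Here $(p_0,p_1,p_2)=(6,5,1)$ and $(q_0,q_1,q_2)=(100,2,6)$. We have $\|A^T\tilde r_1\|^2=1/W_1<4$ and $\|\tilde r_1\|^2\ge5$. Taking $v$ along $\tilde r_1$ in (2.3) gives $\mu(\tilde x_1,\infty)^2<0.8$.

At the next step, $s=A^T\tilde r_2$ satisfies $\|s\|^2=1/W_2$ and $\|As\|=1/W_2$, where $W_2\approx0.27788$. From (3.6), $\|\tilde x_2\|^2\approx0.04017$ and $\|\tilde r_2\|^2\approx4.2403$. Lemma 2.1(a) and the Cauchy–Schwarz inequality give

$$\mu(\tilde x_2,\infty)^2\ge\frac{\|s\|^4}{\|\tilde x_2\|^2\|As\|^2+\|\tilde r_2\|^2\|s\|^2}=\frac1{\|\tilde x_2\|^2+W_2\|\tilde r_2\|^2}>0.82 .$$

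## 8. Discussion and conclusions.

For LSQR, the guarantee that acceptable iterates remain acceptable has the exact threshold $\|r_k\|=\sigma_n\|x_k\|$. Below it, the acceptable iterates form a final segment of the run for every choice of tolerances. An expensive test can then be applied at intervals without the risk of missing them. Under any weaker bound on $\rho_k$, every finite pattern can occur.

The threshold has a familiar meaning. With $\kappa=\sigma_1/\sigma_n$, the standard LS perturbation bound [11, §20.1] contains a term of size $\kappa$ and a term of size $\kappa^2\|\hat r\|/(\sigma_1\|\hat x\|)$. Their ratio is $\|\hat r\|/(\sigma_n\|\hat x\|)$, the final value of $\rho_k$. So LSQR eventually enters the range of guaranteed monotonicity exactly when the $\kappa^2$ term does not dominate. When it does dominate, a single step can multiply an arbitrarily small backward error by about half this ratio.

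For LSMR the growth is at most $\sqrt2$ with no condition on the residual. It is only $1+O(\mu^2/\sigma_n^2)$ once $\mu=\mu(\tilde x_k,\infty)$ is small compared with $\sigma_n$. This gives a precise form, in terms of the optimal backward error, to the observation in [4] that LSMR is the safer method to stop early.

Three questions remain. We do not know the best universal constant for LSMR, only that it lies in $(1,\sqrt2]$. Our bounds for $\xi_2$ carry an extra factor $\sqrt2$, so exact monotonicity in the 2-norm is not established. Finally, we have not treated rounding errors.
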